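# Composing a CLF and a CBF Can Fail for Every Pair, and Can Succeed When No Pair Is Compatible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Krstić construct control Lyapunov–barrier functions (CLBFs) of the form $W=F(V,h)$ from a control Lyapunov function (CLF) $V$ and a control barrier function (CBF) $h$. This paper asks what such compositions can achieve when $V$, $h$, and $F$ may all be chosen freely. The setting is theirs: inputs are unconstrained, certificates are $C^1$, the CBF inequality is strict, and a CLBF is proper on the interior of the prescribed safe set. We give a cubic three-state system with a half-space safe set that has a quadratic CLF, an affine CBF, and a rational CLBF, but no CLBF that is a function of any CLF and any CBF. A smooth two-input system on a five-dimensional ball also has all three certificates, and excludes every pair and every $C^1$ function $F$. Both systems have degenerate sets of equilibria. In the opposite direction, we give an open set of planar two-input systems on a disk for which composition succeeds, although no pair is compatible and the separable closed-form constructions fail for every pair.

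## I. Introduction

A safe stabilizing controller must bring the state to an equilibrium without leaving a given set. The two requirements are usually certified separately, by a control Lyapunov function (CLF) and a control barrier function (CBF). Quadratic programs [2] and universal formulas [3], [4] can enforce both inequalities when the pair is *compatible*, that is, when a common input satisfies them.

A *control Lyapunov–barrier function* (CLBF) certifies both requirements at once [5]–[7], and converse results relate the two kinds of certificate. Mestres and Cortés [8] obtain compatible pairs from safe stabilizing controllers under additional conditions. On compact safe sets, Quartz, Fitzsimmons, and Liu [9] relate strictly compatible pairs to CLFs that have the safety boundary as a level set, and such functions are constructed by patching in [10]. Meng and Liu [11] construct CLBFs under a compatibility assumption whose necessity they leave open.

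A separate line of work gives topological obstructions to stabilization [12], [13], to safety and barrier certificates [14]–[16], and to uniting two controllers by continuous feedback [17]. Our sign and winding arguments belong to this tradition. In our examples, however, a CLF, a CBF, and a CLBF all exist, and only the relation between them is obstructed.

The closest work is that of Wang and Krstić [1], who study CLBFs $W=F(V,h)$ for a given pair. They characterize the decrease condition through the weight $\kappa=-F_s/F_v$, show that integrable weights prevent properness, and recover $F$ from a first-order partial differential equation (PDE). Separable weights give closed forms. When a given pair fails, their results leave open whether another pair succeeds.

In this paper, we fix only the system and the safe set. We ask whether some pair always yields a CLBF when one exists, what additional information suffices, and whether composition can succeed when no pair is compatible.

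The main results are explicit examples. Theorems 1 and 2 show, on a half-space and on a ball, that composition can fail for every pair, even without sign conditions on $F$. These examples use nongeneric sets of equilibria, and we do not claim that they persist under perturbation. Proposition 3 shows that every CLBF is a function of a given CBF and a suitable second CBF. Theorem 3 does persist under perturbation. It gives systems on which the PDE construction of [1] succeeds, while compatibility and separable weights fail for every pair. This answers negatively the version of the question in [11] for $C^1$ CLFs and strict CBFs. The nonsmooth version is not addressed, and all negative statements concern the exact safe set.

## II. Preliminaries and Problem Formulation

*Notation*: The Euclidean norm is $|\cdot|$, and $\partial S$ and $\operatorname{Int}(S)$ are the boundary and interior of $S$. The class $\mathcal K^e$ contains the continuous, strictly increasing functions $\mathbb R\to\mathbb R$ that vanish at zero. We identify $\mathbb R^2$ with $\mathbb C$ when convenient.

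Consider
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$
with $f,g$ locally Lipschitz and $f(0)=0$. The safe set $\mathcal C$ is closed, and its interior is connected and contains the origin. The next three definitions are those of [1].

**Definition 1 (CLF).** A CLF is a positive definite, proper $C^1$ function $V$ on an open set $\mathcal D\supseteq\mathcal C$ such that, for some continuous positive definite $\alpha$,
$$L_gV(x)=0\implies L_fV(x)+\alpha(|x|)<0,\qquad x\in\mathcal D\setminus\{0\}.$$
It is *global* if $\mathcal D=\mathbb R^n$.

**Definition 2 (CBF).** A CBF is a function $h\in C^1(\mathbb R^n)$ with $\mathcal C=\{h\ge0\}$ and $\operatorname{Int}(\mathcal C)=\{h>0\}$ such that, for some $\alpha_h\in\mathcal K^e$,
$$L_gh(x)=0\implies L_fh(x)+\alpha_h(h(x))>0,\qquad x\in\mathbb R^n.$$

The strict inequality forces $\nabla h\ne0$ on $\partial\mathcal C$. Hence the gradients of any two CBFs are positive multiples of each other at each boundary point.

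**Definition 3 (CLBF).** A CLBF is a positive definite $C^1$ function $W$ on $\operatorname{Int}(\mathcal C)$ that is proper, meaning that its sublevel sets are compact, and satisfies
$$L_gW(x)=0\implies L_fW(x)<0,\qquad x\ne0.\tag{2}$$

Let $\mathcal R_{V,h}$ be the image of $\operatorname{Int}(\mathcal C)$ under $(V,h)$. A CLBF is *composite* if $W=F(V,h)$ for some CLF $V$, some CBF $h$, and some $F$ that is $C^1$ near $\mathcal R_{V,h}$. The composition is *monotone* if $F_v>0$ and $F_s\le0$ on $\mathcal R_{V,h}$. Its weight $\kappa=-F_s/F_v$ is *separable* if $\kappa(v,s)=\gamma(v)\mu(s)$, with $\gamma$ continuous and positive on $(0,\infty)$. All closed forms in [1] have separable weights.

We use the integrability obstruction [1, Proposition 1]. Suppose that $\mathcal R_{V,h}$ contains a strip $[v_0,v_1]\times(0,s_0]$ with $0<v_0<v_1$, and that $\max_{v\in[v_0,v_1]}\kappa(v,s)$ is integrable on $(0,s_0]$. Then the monotone composition is not proper.

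**Definition 4 (Compatibility).** A pair $(V,h)$ is *compatible* if there are a continuous positive definite $\alpha$ and an $\alpha_h\in\mathcal K^e$ such that every $x\in\operatorname{Int}(\mathcal C)$ in some neighborhood of $\partial\mathcal C$ admits an input $u$ with
$$L_fV+L_gV\,u<-\alpha(|x|),\qquad L_fh+L_gh\,u\ge-\alpha_h(h).\tag{3}$$

Compatibility in the sense of [1] implies this property. For compact $\mathcal C$, so does strict compatibility on $\partial\mathcal C$ in the sense of [9], by a finite covering of the boundary. Ruling out (3) therefore rules out both.

*Problem Statement*: Suppose that a global CLF, a CBF, and a CLBF exist.

1. Must a composite CLBF exist?
2. If not, what additional certificate suffices?
3. If a composite CLBF exists, must some pair be compatible?

## III. Obstructions to Composition

At a nonzero point where $f=0$, the decrease condition forces $L_gV\ne0$ and $L_gW\ne0$. Signs and winding numbers of these quantities therefore propagate along sets of equilibria. This section shows how composition restricts them.

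### A. A Sign Obstruction

The first result adapts the characteristic argument of [1, Proposition 1]. It assumes neither monotonicity nor regularity of $F$.

**Proposition 1 (Sign Obstruction).** *Let $m=1$, let $V$ be a CLF and $h$ a CBF, and let $x^*\in\partial\mathcal C$ satisfy $L_gh(x^*)>0$. Let $\Gamma$ be a two-dimensional $C^1$ surface through $x^*$ on which $(V,h)$ are local coordinates at $x^*$. Suppose that $W\in C^1(\operatorname{Int}(\mathcal C))$ is constant on each joint level set of $(V,h)$, and that $L_gW\ge0$ on $\Gamma\cap\operatorname{Int}(\mathcal C)$. Then $W$ is not proper.*

*Proof.* Let $\iota$ be the local inverse of $(V,h)|_\Gamma$, defined on an open neighborhood $\mathcal O$ of $(V(x^*),0)$. The function $F:=W\circ\iota$ is $C^1$ on $\mathcal O\cap\{s>0\}$. By assumption, $W=F(V,h)$ at all interior points with $(V,h)\in\mathcal O$.

Shrink $\mathcal O$ so that $L_gh\circ\iota>0$, and define the continuous function $k:=(L_gV/L_gh)\circ\iota$. The chain rule at $\iota(v,s)$ gives
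$$F_s+kF_v\ge0\qquad\text{on }\mathcal O\cap\{s>0\}.$$
By Peano's theorem, the problem $\xi'(s)=k(\xi(s),s)$, $\xi(0)=V(x^*)$, has a solution on some interval $[0,\bar s]$. The function $s\mapsto F(\xi(s),s)$ is then nondecreasing on $(0,\bar s]$. Thus $W$ is bounded above along the curve $\iota(\xi(s),s)$, which tends to $x^*\in\partial\mathcal C$ as $s\to0^+$. ∎

### B. A Winding Obstruction

For $m=2$, regard $L_gY$ as a complex number. If it does not vanish on a parametrized torus, let $d_Y\in\mathbb Z^2$ list its winding numbers along the two coordinate circles.

**Proposition 2 (Winding Obstruction).** *Let $m=2$ and $W=F(V,h)$ with $F\in C^1$. Let $T\subset\operatorname{Int}(\mathcal C)$ be a continuously parametrized two-torus on which $h$ is constant and $L_gV$, $L_gh$, and $L_gW$ do not vanish. Then*
$$\det(d_h-d_V,\ d_W-d_V)=0.\tag{4}$$

*Proof.* On $T$, define
$$a:=\frac{L_gh}{L_gV},\qquad b:=\frac{L_gW}{L_gV}=F_v+F_sa,\qquad \eta:=F_v+iF_s|a|.$$
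Since $b\ne0$, the real numbers $F_v$ and $F_s$ do not vanish together. Hence $\eta$ is homotopic to $F_v+iF_s$ through nonvanishing maps. Because $h$ is constant on $T$, the latter map factors through the interval $V(T)$. Both winding numbers of $\eta$ are therefore zero.

The degree of a map between two-tori is the determinant of its matrix of winding numbers. The left-hand side of (4) is thus the degree of
$$\left(\frac a{|a|},\ \frac{b/\eta}{|b/\eta|}\right):T\to S^1\times S^1.$$
Whenever the first component equals $i$, one has $b=\eta$, so the second equals $1$. The map misses $(i,-1)$, and its degree is zero. ∎

## IV. Systems Without Composite CLBFs

### A. Construction of the Certificates

The systems in this section have the form
$$\dot y=u,\qquad \dot z=-\phi(x)z,\qquad x=(y,z)\in\mathbb R^m\times\mathbb R^{n-m},\tag{5}$$
where $\phi\ge0$ is smooth. Write $E:=\{\phi=0\}$. For any $C^1$ function $Y$, the Lie derivative $L_gY$ is the partial gradient $\nabla_yY$.

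**Lemma 1 (Decrease Condition).** *The following hold for (5).*

1. *Every CLF or CLBF $Y$ satisfies $\nabla_yY\ne0$ at the nonzero points of its domain that lie in $E\cup\{z=0\}$.*
2. *If $x\cdot\nabla Y>0$ for $x\ne0$ and $\nabla_yY\ne0$ on $E$, within the domain of $Y$, then $Y$ satisfies (2).*
3. *A positive definite quadratic form $Y$ with $\nabla_yY\ne0$ on $E$ is a global CLF.*

*Proof.* The drift vanishes on $E\cup\{z=0\}$, which gives the first statement. If $\nabla_yY=0$, then $L_fY=-\phi\,x\cdot\nabla Y$, which gives the second. For the third, $L_fY=-2\phi Y$ on the subspace $\{\nabla_yY=0\}$, where $\phi>0$. Take $\alpha(r)$ to be the minimum of $\phi Y$ over the sphere of radius $r$ in this subspace. ∎

We next modify the reciprocal barrier $1/s$ so that the input has no effect on it along a chosen hypersurface. For $s>0$ and $t\in\mathbb R$, let
$$B(s,t):=\frac1s+\frac{t}{s^2+t^2}.\tag{6}$$

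**Lemma 2 (Corrected Barrier).** *One has $B_s+B_t=0$ when $t=0$, and $B_s+B_t<0$ when $|t|\ge s$.*

*Let $h_0=1+P(x)$ and $t=c+Q(x)$, where $c\in[-1,1/2]$. Suppose that $P,Q$ are both linear forms, or both quadratic forms with $P$ negative definite. Then, for every positive definite quadratic form $U$ and every integer $N\ge1$, the function*
$$W_0:=U^NB(h_0,t)\tag{7}$$
*is smooth, positive definite, and proper on $\{h_0>0\}$, and $x\cdot\nabla W_0>0$ there for $x\ne0$.*

*Proof.* With $\tau=t/s$, differentiation gives, for every real $c$,
$$-s^2(B_s+cB_t)=\frac{\tau^4+(2+c)\tau^2+2\tau+1-c}{(1+\tau^2)^2}.\tag{8}$$
For $c=1$, the numerator vanishes at $\tau=0$ and is positive for $|\tau|\ge1$. This proves the first claim. For $c\in[-1,1/2]$, one has $(2+c)(1-c)>1$, so the numerator is positive for all $\tau$.

Let $d\in\{1,2\}$ be the degree of $P$ and $Q$. Since $sB_s+tB_t=-B$,
$$x\cdot\nabla\bigl[B(h_0,t)\bigr]=d\bigl[(h_0-1)B_s+(t-c)B_t\bigr]=-dB-d(B_s+cB_t)>-dB.$$
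Moreover, $B\ge1/(2s)>0$. Hence $x\cdot\nabla W_0>(2N-d)W_0\ge0$ for $x\ne0$. Finally, $W_0\ge U^N/(2h_0)$, and $h_0\le1+M|x|$ for some constant $M$. These bounds give positive definiteness and properness. ∎

### B. A Cubic System on a Half-Space

Consider
$$\dot x_1=u,\qquad \dot x_2=-(1-x_1)^2x_2,\qquad \dot x_3=-(1-x_1)^2x_3,\tag{9}$$
with $\mathcal C=\{h_0\ge0\}$ and $h_0(x):=1+x_1-x_2$.

**Theorem 1 (Failure for Every Pair).** *System (9) has the global CLF $|x|^2$, the CBF $h_0$, and the CLBF*
$$\boxed{W_0(x)=|x|^2\left(\frac1{h_0(x)}+\frac{x_1-1}{h_0(x)^2+(x_1-1)^2}\right).}\tag{10}$$
*However, there is no CLF $V$, CBF $h$, and function $F:\mathcal R_{V,h}\to\mathbb R$ such that $F(V,h)$ is a CLBF.*

*Proof.* The system has the form (5) with $E=\{x_1=1\}$. On $E$, one has $\partial_1|x|^2=2$, so $|x|^2$ is a global CLF by Lemma 1. Since $L_gh_0=1$, the function $h_0$ is a CBF. The function (10) is (7) with $N=1$ and $t=x_1-1$. On $E\cap\operatorname{Int}(\mathcal C)$,
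$$\partial_1W_0=2B+|x|^2(B_s+B_t)=2/h_0>0.$$
By Lemmas 1 and 2, $W_0$ is a CLBF.

Now let $W$ be any CLBF. By Lemma 1, $\partial_1W$ does not vanish on the ray $\{(x_1,0,0):x_1>0\}$. It is positive there because $W$ is positive definite. This ray meets the connected set $E\cap\operatorname{Int}(\mathcal C)=\{x_1=1,\ x_2<2\}$, on which $\partial_1W$ also does not vanish. Therefore
$$L_gW>0\qquad\text{on }E\cap\operatorname{Int}(\mathcal C).\tag{11}$$

Let $V$ be any CLF and $h$ any CBF. Since $V$ is proper, it is not constant on the line $\{(1,2,x_3):x_3\in\mathbb R\}\subset\partial\mathcal C$. Choose $x^*$ on this line with $\partial_3V(x^*)\ne0$. The vector $\nabla h(x^*)$ is a positive multiple of $(1,-1,0)$. Hence $L_gh(x^*)>0$, and the Jacobian of $(V,h)$ with respect to $(x_2,x_3)$ is nonsingular at $x^*$. By (11) and Proposition 1 with $\Gamma=E$, the proper function $W$ cannot be constant on the joint level sets of $(V,h)$. ∎

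The CLBF (10) differs by one term from the power-type function $|x|^2/h_0$ of [1]. Theorem 1 shows that no redesign of the pair can replace that term.

### C. Compact Safe Sets

The preceding proof uses an unbounded boundary to make $V$ nonconstant. On compact sets we use a different asymmetry. A CLF is constrained by equilibria on $\partial\mathcal C$, where a CLBF is undefined, while a CLBF must diverge at $\partial\mathcal C$. A planar example shows the mechanism for monotone compositions.

**Example 1 (No Monotone Composition on a Disk).** Take $x=(y,z)\in\mathbb R^2$ and $h_0=1-|x|^2/25$. Let $E$ be the connected union of an arc and two segments:
$$\{|x|=5,\ y\ge3,\ z\ge0\},\qquad S_1=\{y=3,\ 3\le z\le4\},\qquad S_2=\{z=3,\ -4\le y\le3\}.$$
Choose a smooth $\phi\ge0$ with zero set $E$ that equals one on $\{y=0,\ h_0\le0\}$. This is possible because the two sets are closed and disjoint. Consider (5).

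On $\{y=0\}$, one has $L_fh_0+h_0=2\phi(1-h_0)+h_0>0$, so $h_0$ is a CBF. Since $y+2z>0$ on $E$, the form $(y+2z)^2+z^2$ is a global CLF. In (7), take $U=(y-2z)^2+z^2$ and $t=(9-y^2)/25$. Then
$$\partial_yW_0=2U^{N-1}\Bigl[NB\,(y-2z)-\tfrac1{25}U\,(B_s+B_t)\,y\Bigr].$$
On both segments, $y-2z\le-3$. By Lemma 2, the second term vanishes on $S_1$ and contributes negatively on $S_2$ near $y=-4$. The rest of $S_2$ lies in a compact subset of $\operatorname{Int}(\mathcal C)$, where the first term dominates for large $N$. Thus $W_0$ is a CLBF for large $N$.

By Lemma 1, every CLF satisfies $\partial_yV>0$ on $\{z=0,\ 0<y\le5\}$, and hence on $E$. For every CLBF, $\partial_yW$ has constant sign on the connected set $E\cap\operatorname{Int}(\mathcal C)$. This sign is negative, since $W\to\infty$ as $y\downarrow-4$ on $S_2$. Near $(3,4)$, every CBF has $\partial_yh<0$. A monotone composition would therefore give $\partial_yW=F_v\,\partial_yV+F_s\,\partial_yh>0$ on $S_1$ near $(3,4)$. Hence no monotone composite CLBF exists. ▲

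With two inputs, Proposition 2 removes the monotonicity assumption. Let $x=(y,w,r)\in\mathbb C\times\mathbb C\times\mathbb R$, $z=(w,r)$, and $h_0=1-|x|^2/9$. Let $E$ be the union of
$$\begin{aligned}
E_1&=\{|y|=1,\ |w|=2,\ 1\le r\le2\},\\
E_2&=\{r=1,\ |y|\le1,\ |w|\le2,\ |y+w|\ge1\},\\
E_3&=\{r=1,\ w=0,\ 1\le|y|\le\sqrt8\},\\
E_4&=\{|x|=3,\ r\ge1,\ |y|\ge1\}.
\end{aligned}$$
This compact set is disjoint from $\{y=0,\ h_0\le0\}$. Choose a smooth $\phi\ge0$ that has zero set $E$ and equals one on the latter set.

**Theorem 2 (Failure on a Ball).** *With this $\phi$ and $\mathcal C=\{|x|\le3\}\subset\mathbb R^5$, the two-input system (5) has a quadratic global CLF, the CBF $h_0$, and a rational CLBF. It has no composite CLBF, monotone or otherwise.*

*Proof.* We first construct the certificates. The function $h_0$ is a CBF as in Example 1. On $E$, one has $4r\ge4>|y|$, so $|y+4r|^2+|w|^2+r^2$ is a global CLF. In (7), take $U=|y+w|^2+|w|^2+r^2$ and $t=(1-|y|^2)/9$. Then
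$$\nabla_yW_0=2U^{N-1}\Bigl[NB\,(y+w)-\tfrac19U\,(B_s+B_t)\,y\Bigr].$$
On $E\cap\operatorname{Int}(\mathcal C)$, one has $|y+w|\ge1$. On $E_1$, the second term vanishes. On $E_3$ near $\partial\mathcal C$, the bracket is a positive multiple of $y$ by Lemma 2. The remaining points lie in a compact subset of $\operatorname{Int}(\mathcal C)$, where the first term dominates for large $N$. Thus $W_0$ is a CLBF for large $N$.

Suppose now that $W=F(V,h)$ is a composite CLBF. On the torus $E_1\cap\{r=2\}\subset\partial\mathcal C$, one has $\partial_rh<0$, and $\nabla_yh$ is a negative multiple of $y$. For small $s>0$, the set $T:=E_1\cap\{h=s\}$ is therefore a graph over $(y,w)$ close to this torus, and
$$d_h=(1,0).\tag{12}$$
By Lemma 1, $L_gV\ne0$ on $E$ and $L_gW\ne0$ on $E\cap\operatorname{Int}(\mathcal C)$. Consider the loops
$$\ell_1(\theta)=(e^{i\theta},2,1),\qquad \ell_2(\theta)=(1,2e^{i\theta},1),\qquad \ell_3(\theta)=(e^{i\theta},0,1).$$
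The coordinate circles of $T$ are homotopic to $\ell_1$ and $\ell_2$ in $E_1\cap\operatorname{Int}(\mathcal C)$. The homotopy $(1-\lambda)\ell_2+\lambda\ell_3$, $0\le\lambda\le1$, stays in $E_2\subset\operatorname{Int}(\mathcal C)$, because along it
$$|y+w|=|1-\lambda+(2-\lambda)e^{i\theta}|\ge1.$$

We compute $d_V$. The map $x\mapsto(y/|y|,w,r)$ identifies $E_4$ with the product of a circle and the convex set $\{r\ge1,\ |w|^2+r^2\le8\}$. Loops in $E_4$ are thus classified by the winding number of $y$. Slide $\ell_1,\ell_2$ along $E_1$, and $\ell_3$ along $E_3$, into $E_4$. This shows that, within $E$, the loop $\ell_2$ is contractible and $\ell_1$ is homotopic to $\ell_3$, and hence to $\ell_2$. Therefore
$$d_V=(0,0).\tag{13}$$

We next compute the second entry of $d_W$. The function $y\mapsto W(y,0,1)$ is proper on $\{|y|<\sqrt8\}$ and has no critical point with $|y|\ge1$. Take a level above its maximum on $\{|y|\le1\}$. The level set is a finite union of disjoint $C^1$ Jordan curves that separates the unit disk from the outer circle. One of these curves encloses the unit disk.

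By Hopf's theorem [19], the tangent of a positively oriented $C^1$ Jordan curve has winding number one. The same holds for the nonvanishing normal field $\nabla_yW$. The curve is homotopic to $\ell_3$ in $E_3\cap\operatorname{Int}(\mathcal C)$, and $\ell_3$ is homotopic to $\ell_2$ in $E_2$. Hence
$$d_W=(j,1)\qquad\text{for some }j\in\mathbb Z.\tag{14}$$
By (12)–(14), the determinant in (4) equals one. This contradicts Proposition 2. ∎

### D. A Second CBF Suffices

The failures above depend on one argument of $F$ being a CLF. Two CBFs can represent any CLBF.

**Proposition 3 (Representation by Two CBFs).** *Let $h$ be a CBF and $W$ a CLBF for (1). Then $W=G(\tilde h-h)$ for some CBF $\tilde h$ and some $G\in C^1((0,\infty))$.*

*Proof.* The set of triples $(x,s,p)$ with $p^\top g(x)\ne0$ or $p^\top f(x)+\alpha_h(s)>0$ is open. Hence there is a continuous $\delta:\mathbb R^n\to(0,\infty)$ such that $h+e$ satisfies the CBF implication whenever $|e|+|\nabla e|<\delta$. For $c\ge0$, define
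$$\rho(c):=\min_{W\le c}\frac{\min\{\delta,h^2\}}{2(1+|\nabla W|)}.$$
This function is positive and nonincreasing. Choose a continuous $\omega$ with $0<\omega(c)\le\exp(-c)\rho(c)$, and set $\epsilon(c):=\int_c^\infty\omega$. Then $\epsilon\le\rho$, and $e:=\epsilon(W)>0$ satisfies
$$|e|+|\nabla e|\le\tfrac12\min\{\delta,h^2\}\qquad\text{on }\operatorname{Int}(\mathcal C).$$
The extension of $e$ by zero is therefore $C^1$, and $\tilde h:=h+e$ is a CBF. Extend $\epsilon$ affinely to a decreasing $C^1$ diffeomorphism $\mathbb R\to(0,\infty)$, and take $G=\epsilon^{-1}$. ∎

Since $\tilde h$ is built from $W$, Proposition 3 does not provide a design method.

## V. Composition Without Compatibility

We now show that composition reaches systems for which no pair is compatible. Consider the bilinear system
$$\dot x_1=x_1+(5-7x_1+x_2)u_1,\qquad \dot x_2=u_2,\tag{15}$$
with the unit disk as safe set. Let
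$$V_0(x):=x_1^2+(7x_1-x_2)^2,\qquad h_0(x):=1-|x|^2.$$
We use the strong $C^1$ topology on $C^1$ systems $(f,g)$ with $f(0)=0$. A basic neighborhood bounds the perturbation and its first derivatives by a positive continuous function of $x$.

**Theorem 3 (Robust Separation).** *For every system in some strong $C^1$ neighborhood of (15), $V_0$ is a global CLF, $h_0$ is a CBF, and the following hold.*

1. *A monotone composition $F(V_0,h_0)$ is a CLBF.*
2. *Every continuous feedback $k$ on $\mathcal C$ with $x\cdot(f+gk)\le0$ on $\partial\mathcal C$ has a closed-loop equilibrium in $\mathcal C\setminus\{0\}$.*
3. *No CLF–CBF pair is compatible.*
4. *No monotone composite CLBF, from any pair, has a separable weight.*

*Proof.* For (15), $g$ is singular exactly on the line $7x_1-x_2=5$. On this line, $V_0=x_1^2+25$ and $L_{g_2}V_0=-10$, where $g_2$ is the second column of $g$. The line meets the unit circle transversally at $(3/5,-4/5)$ and $(4/5,3/5)$. The vector $L_gh_0$ vanishes only at $0$ and $(5/7,0)$, where $L_fh_0+3h_0>0$.

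The following properties therefore hold for (15). They persist in a neighborhood by continuity and the implicit function theorem, using the invertibility of $g$ near the origin.

- (a) $L_gV_0\ne0$ for $x\ne0$, $h_0$ is a CBF with $\alpha_h(s)=3s$, and $L_gh_0\ne0$ on $\partial\mathcal C$.
- (b) $\Gamma:=\mathcal C\cap\{\det g=0\}$ is a $C^1$ arc in $\{x_1>0\}$. It meets $\partial\mathcal C$ only at its endpoints $p_-$ and $p_+$, and does so transversally. Their polar angles are less than $-1/2$ and greater than $1/2$, respectively.
- (c) $L_{g_2}V_0<0$ on $\Gamma$, and $L_{g_2}h_0(p_-)>0$. The derivative of $V_0$ along $\Gamma$, directed from $p_-$ to $p_+$, is positive.
- (d) On $\Gamma$ there is a continuous unit vector $\nu$, within angle $1/5$ of $(1,0)$, with $\nu^\top g=0$ and $\nu^\top f>0$.

In particular, $V_0$ is a global CLF.

*Statement 1.* Let $v_+:=V_0(p_+)$. By (b) and (c), the ratio $(v_+-V_0)/h_0$ tends to some $\tau_*\in(0,\infty)$ as $x\to p_+$ along $\Gamma$. Let $\sigma$ be the convolution of $\min\{\max\{\tau,\tau_*/2\},2\tau_*\}$ with a narrow, even, nonnegative mollifier. Then $\tau_*/2\le\sigma\le2\tau_*$, $\sigma'\ge0$, and $\sigma(\tau)=\tau$ near $\tau_*$.

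The function $\sigma$ is constant for $\tau\le0$, convex for $\tau\le\tau_*$, and concave for $\tau\ge\tau_*$. Since $(\sigma-\tau\sigma')'=-\tau\sigma''$, it follows that $\sigma-\tau\sigma'\ge0$, with equality near $\tau_*$.

Choose a smooth nonincreasing $\chi:(0,\infty)\to[0,\infty)$ that diverges at $0$ and vanishes on $[\delta,\infty)$. Define
$$\boxed{F(v,s)=v+\chi\!\left(s\,\sigma\!\left(\frac{v_+-v}{s}\right)\right).}\tag{16}$$
With $\tau=(v_+-v)/s$,
$$F_v=1-\chi'\sigma'\ge1,\qquad F_s=\chi'\cdot(\sigma-\tau\sigma')\le0.$$
The second term in (16) vanishes for $s\ge2\delta/\tau_*$ and diverges uniformly as $s\to0^+$. For small $\delta$, the function $W=F(V_0,h_0)$ is therefore positive definite and proper. For $x\ne0$,
$$x\cdot\nabla W=2F_vV_0-2F_s|x|^2>0,$$
so $L_gW\ne0$ outside $\Gamma\cup\{0\}$. On $\Gamma$,
$$L_{g_2}W=F_vL_{g_2}V_0+F_sL_{g_2}h_0.$$
The first term is negative. The second is nonpositive near $p_-$ by (c), and zero near $p_+$ because $\tau$ is close to $\tau_*$. These two neighborhoods do not depend on $\delta$, and the second term vanishes on the rest of $\Gamma$ for small $\delta$. Hence $L_gW\ne0$ for all $x\ne0$, and $W$ is a CLBF.

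*An angle obstruction.* Let $R\subset\{x_1>0\}$ be the closed region bounded by $\Gamma$ and the arc of $\partial\mathcal C$ through $(1,0)$. Let $h$ be any CBF. For small $s\ge0$, the set $\{h=s\}$ is a radial graph close to the unit circle, and it meets $\Gamma$ in two points close to $p_\pm$. Thus $R_s:=R\cap\{h\ge s\}$ is a closed topological disk, bounded by a subarc of $\Gamma$ and the arc $A_s:=R\cap\{h=s\}$. We claim the following for all small $s\ge0$.

> $(*)$ If $k$ is continuous on $R_s$ and $X=f+gk$ has no zero there, then the angle between $X$ and $-x$ exceeds $\pi/2+1/5$ somewhere on $A_s$.

Suppose otherwise. The field $X$ has a continuous argument $\theta$ on $R_s$. By (d), $\nu^\top X>0$ on $\Gamma\cap R_s$, so we may normalize $|\theta|<\pi/2+1/5$ there. Let $\vartheta\in(-\pi/2,\pi/2)$ be the polar angle of $x$. Since $A_s$ is connected, there is a single integer $j$ with
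$$|\theta-\vartheta-(2j+1)\pi|\le\pi/2+1/5\qquad\text{on }A_s.$$
Both endpoints of $A_s$ lie on $\Gamma$, so both satisfy $|\vartheta+(2j+1)\pi|<\pi+2/5$. If $j\ge0$, this fails at the endpoint with $\vartheta>1/2$. If $j\le-1$, it fails at the endpoint with $\vartheta<-1/2$. This proves $(*)$.

*Statement 2.* This follows from $(*)$ with $s=0$, since $0\notin R$.

*Statement 3.* Suppose that $(V,h)$ is compatible. By (a), $L_gh\ne0$ on $\partial\mathcal C$. Replacing the input in (3) by $u+\varepsilon L_gh^\top$ gives
$$\dot V<-\alpha(|x|)+\varepsilon L_gV\,L_gh^\top,\qquad \dot h\ge-\alpha_h(h)+\varepsilon|L_gh|^2.$$
Choose $\varepsilon>0$ small, and then $s>0$ small. Each point of $A_s$ then admits an input with $\dot V<0$ and $\dot h>0$. Every other point of $R_s$ admits an input with $\dot V<0$.

These strict inequalities are affine in $u$. A partition of unity, as in [18], gives a continuous feedback with $\dot V<0$ on $R_s$ and $\dot h>0$ on $A_s$. Its closed-loop field has no zero in $R_s$. For small $s$, the vector $\nabla h$ is within angle $1/5$ of $-x$ on $A_s$. This contradicts $(*)$.

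*Statement 4.* Suppose that $W=F(V,h)$ is a monotone composite CLBF with weight $\gamma(v)\mu(s)$.

Assume first that $V$ is constant on $\partial\mathcal C$. Since $V$ has no nonzero critical point, its maximum on $\mathcal C$ is attained on $\partial\mathcal C$, and $\nabla V$ is a positive multiple of $x$ there. A continuous feedback with $\dot V<0$ on $R_0$ then contradicts $(*)$.

Hence $V$ is not constant on $\partial\mathcal C$. The curves $\{h=s\}$ are connected for small $s$, so $\mathcal R_{V,h}$ contains a strip $[v_0,v_1]\times(0,s_0]$ with $0<v_0<v_1$. By [1, Proposition 1], $\mu$ is unbounded near zero. Choose $s_i\to0$ with $\mu(s_i)\to\infty$.

The function $\gamma(V)$ has a positive lower bound near $\partial\mathcal C$, so $\kappa\to\infty$ uniformly on $\{h=s_i\}$. For large $i$, the gradient $\nabla W=F_v(\nabla V-\kappa\nabla h)$ is thus within angle $1/5$ of $x$ on $A_{s_i}$. A continuous feedback with $\dot W<0$ on $R_{s_i}$ contradicts $(*)$. ∎

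The weight of (16) is smooth on $\{s>0\}$ and bounded on each set $\{s\ge s_0\}$ with $s_0>0$. Also, $F(v,s)=v$ for $s\ge2\delta/\tau_*$. Thus (16) is an instance of the characteristic construction [1, Theorem 1], and statement 4 shows that nonseparable weights are needed in that construction.

Statement 2 explains why there is no conflict with converse theorems that start from a continuous safe stabilizing controller on the closed set $\mathcal C$. For these systems, no such controller exists.

## VI. Conclusion

This paper examined compositions $W=F(V,h)$ when the $C^1$ CLF, the strict CBF, and the function $F$ may all be redesigned for a fixed safe set. The existence of a CLF, a CBF, and a CLBF does not imply the existence of a composite CLBF, even for a cubic system on a half-space or a smooth system on a ball. Any converse theorem for this form therefore needs an additional hypothesis. Whether a genericity assumption on the equilibria suffices remains open. On an open set of planar two-input systems, monotone composition with a nonseparable weight succeeds even though no CLF–CBF pair is compatible.

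## References

[1] B. Wang and M. Krstić, "Construction of control Lyapunov–barrier functions from CLF–CBF pairs," arXiv:2609.11746, 2026.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, no. 8, 2017.

[3] P. Ong and J. Cortés, "Universal formula for smooth safe stabilization," in *Proc. IEEE CDC*, 2019.

[4] B. Wang and M. Krstić, "Universal formula families for safe stabilization of single-input nonlinear systems," arXiv:2603.22654, 2026.

[5] K. P. Tee, S. S. Ge, and E. H. Tay, "Barrier Lyapunov functions for the control of output-constrained nonlinear systems," *Automatica*, vol. 45, no. 4, 2009.

[6] M. Z. Romdlony and B. Jayawardhana, "Stabilization with guaranteed safety using control Lyapunov–barrier function," *Automatica*, vol. 66, 2016.

[7] Y. Meng, Y. Li, M. Fitzsimmons, and J. Liu, "Smooth converse Lyapunov-barrier theorems for asymptotic stability with safety constraints and reach-avoid-stay specifications," *Automatica*, vol. 144, 2022.

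[8] P. Mestres and J. Cortés, "Converse theorems for certificates of safety and stability," arXiv:2406.14823, 2024.

[9] T. Quartz, M. Fitzsimmons, and J. Liu, "A converse control Lyapunov theorem for joint safety and stability," arXiv:2509.12182, 2025.

[10] J. Liu and M. Fitzsimmons, "Computing control Lyapunov-barrier functions: Softmax relaxation and smooth patching with formal guarantees," arXiv:2510.02223, 2025.

[11] Y. Meng and J. Liu, "Characterization of safe stabilization and control Lyapunov–barrier functions via Zubov equation formulation," arXiv:2604.00941, 2026.

[12] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*. Birkhäuser, 1983.

[13] J.-M. Coron, "A necessary condition for feedback stabilization," *Syst. Control Lett.*, vol. 14, 1990.

[14] P. Braun and C. M. Kellett, "Comment on 'Stabilization with guaranteed safety using control Lyapunov–barrier function'," *Automatica*, vol. 122, 2020.

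[15] M. D. Kvalheim and D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," arXiv:2106.00215, 2021.

[16] M. de Sa and A. D. Ames, "Topological obstructions to the existence of control barrier functions," arXiv:2603.18422, 2026.

[17] C. Prieur, "Uniting local and global controllers with robustness to vanishing noise," *Math. Control Signals Syst.*, vol. 14, 2001.

[18] Z. Artstein, "Stabilization with relaxed controls," *Nonlinear Anal.*, vol. 7, no. 11, 1983.

[19] H. Hopf, "Über die Drehung der Tangenten und Sehnen ebener Kurven," *Compositio Math.*, vol. 2, 1935.
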